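\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\thmtitle}[1]{\textup{\textbf{(#1):}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\Br}{\mathcal{B}_r}
\newcommand{\tI}{\tilde{I}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Critical Curing Budgets and Optimal Initialization\\ for Polya Contagion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
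We study initialization and curing of the infinite-memory Polya contagion process on a connected undirected network, using the true infection rate in place of a one-step proxy. For positive time-invariant infection parameters with sum $\Br$, we prove that the critical per-step curing budget is the value $\beta$ of an explicit semidefinite program. Below $\beta$, no adaptive policy eradicates the infection with positive probability, whatever the initialization. Above $\beta$, a constant policy with a matching initialization eradicates it with the best possible decay exponent, except with probability exponentially small in the initialization budget. Above $2\sqrt{\beta\Br}-\beta$, another constant policy eradicates it almost surely from every nonzero curing initialization. A family of networks shows that this last bound is tight up to an absolute factor. We also settle the symmetry conjecture of Harrington, Alajaji and Gharesifard. For homogeneous positive reinforcement, it holds on all networks and horizons if and only if the curing parameter is at least the infection parameter. In that case the infection rate is log-convex in the curing initialization at every horizon.
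\end{abstract}

\begin{IEEEkeywords}
Network epidemics; interacting Polya urns; adaptive curing; critical budget; semidefinite programming; symmetry breaking.
\end{IEEEkeywords}

\section{Introduction}

A basic question in the control of network epidemics is how much curing is needed to remove an infection, and where it should be applied~\cite{NPP}. For the Susceptible-Infected-Susceptible (SIS) model, degree-based allocations were analyzed in~\cite{BCGS}, and static allocations for the mean-field dynamics were optimized by semidefinite programming in~\cite{PZEJP,ODBV}. For adaptive policies on bounded-degree graphs, the budget needed for fast extinction was related to the CutWidth in~\cite{DOT1,DOT2}.

We consider this question for the Polya network contagion process of Hayhoe, Alajaji and Gharesifard~\cite{HAG18}. Each node holds an urn of red (infected) and black (healthy) balls. At every step it samples from a ``super urn'' that pools its own urn with those of its neighbours, and it adds balls of the sampled colour to its own urn. Related interacting urns with colour-independent reinforcement synchronize~\cite{ACG}, and a finite-memory variant is studied in~\cite{SAG}. Curing makes the reinforcement depend on the colour, the node and the history, so that the dynamics become nonlinear.

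Two control problems have been posed for this model. The \emph{curing problem}~\cite[Problem~3.1]{HAG19} is to minimize the limiting average infection rate, given a budget $\Bb$ of black balls per step. The supermartingale policies of~\cite{HAG19} do not respect a fixed budget. The budgeted policies and games of~\cite{HAG19,HAGgame,HAG22} rest on heuristics or on a one-step proxy. The \emph{initialization problem} of Harrington, Alajaji and Gharesifard~\cite{HAG22} is to place $K$ black balls before the first draw so as to minimize the infection rate at time $n$. They showed that nodes with nested neighbourhoods (outer nodes) can be left empty. They also showed that averaging over a network symmetry does no harm when $n=1$, and they conjectured the same for every $n$.

Our main results concern the curing problem and its dependence on the initialization. Suppose that node $i$ receives a fixed amount $r_i>0$ of red balls after each red draw, and let $\Br=\sum_i r_i$. With $A$ the adjacency matrix including self-loops, let
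\[
 \beta=\min\Big\{\sum_i b_i \;:\; b\ge0,\ \ \diag\big((Ab)_i/r_i\big)-A\succeq0\Big\}.
\]
Theorem~\ref{thm:critical} shows that $\beta$ is the exact critical budget for the stochastic process, over all adaptive policies. If $\Bb<\beta$, the infection survives almost surely, and the limit superior of the infection rate is at least proportional to $\beta-\Bb$, however large $K$ is. If $\Bb>\beta$, using the minimizer for both initialization and curing makes the infection decay as $O(n^{\beta/\Bb-1})$, except with probability exponentially small in $K$. No policy achieves a better exponent.

Theorem~\ref{thm:global} removes the need for a large initialization. If $\Bb>2\sqrt{\beta\Br}-\beta$, a fixed mixture of the minimizer and the vector $r$ eradicates the infection almost surely from any nonzero curing initialization. The curing problem then has value zero. In particular, against uniform infection parameters, every non-regular network can be cured with a budget strictly below $\Br$. Theorem~\ref{thm:tight} shows that the square root cannot be avoided. On certain $N$-node networks with $r_i=1$, the critical budget has order $N^{1/2}$ and almost sure eradication costs order $N^{3/4}$. Almost sure eradication by policies that avoid outer nodes costs at least order $N$.

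For the initialization problem we find a dichotomy. If each curing parameter is at least the corresponding infection parameter, the infection rate is a Laplace transform in the curing initialization (Theorem~\ref{thm:convex}). This proves the symmetry conjecture in that regime and gives a polynomial-time additive approximation scheme. For every pair of homogeneous positive parameters in the opposite regime, the conjecture fails on a cycle (Theorem~\ref{thm:break}).

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:init} and~\ref{sec:curing} treat initialization and curing, and can be read independently. Section~\ref{sec:limits} gives the matching examples, and Section~\ref{sec:conclusion} concludes.

\section{Polya Network Contagion}\label{sec:model}

Let $\G=(V,\mathcal{E})$ be a connected undirected graph with $N$ nodes. Let $\N_i'$ consist of node $i$ and its neighbours, and set $A_{ij}=1$ if $j\in\N_i'$ and $A_{ij}=0$ otherwise. For a vector $x$ we write $\bar x=Ax$, and for $x\ge0$ we write $|x|=\sum_i x_i$. Products, quotients and inequalities between vectors are entrywise.

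The vectors $u(n)$ and $v(n)$ record the red and black balls in the individual urns after $n$ steps. As in~\cite{HAG22}, these amounts are nonnegative reals. The process starts from the infection initialization $u(0)=\bR$ and the curing initialization $v(0)=\bB$, and \emph{we assume throughout that $\bar R_i>0$ for all $i$}. The proportion of red in super urn $i$ is
\[
 S_{i,n}=\frac{\bar u_i(n)}{\bar u_i(n)+\bar v_i(n)}.
\]
Given the history $\F_{n-1}$, the draws $Z_{i,n}\in\{0,1\}$, $i\in V$, are independent, and $Z_{i,n}=1$ (red) with probability $S_{i,n-1}$. The urns are then updated by
\[
 u_i(n)=u_i(n-1)+\Delta_{r,i}(n)Z_{i,n},\qquad
 v_i(n)=v_i(n-1)+\Delta_{b,i}(n)(1-Z_{i,n}),
\]
where $\Delta_{r,i}(n)\ge0$ and $\Delta_{b,i}(n)\ge0$ are the infection and curing parameters. We write $k_i(n)=\sum_{t\le n}Z_{i,t}$. The \emph{network exposure} and the \emph{average infection rate} are
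\[
 \tS_n=\frac1N\sum_i S_{i,n},\qquad
 \tI_n=\frac1N\sum_i P(Z_{i,n}=1)=E[\tS_{n-1}].
\]

We use the Perron--Frobenius theorem and the following form of L\'evy's conditional Borel--Cantelli lemma. It follows from the convergence theorem and strong law for square-integrable martingales~\cite[Ch.~12]{Wil}, since the predictable variation of $\Sigma_n-\Lambda_n$ is at most a constant times $\Lambda_n$.

\begin{lemma}\label{lem:levy}
Let $\xi_t$ be adapted, nonnegative and uniformly bounded. Put $\Sigma_n=\sum_{t\le n}\xi_t$ and $\Lambda_n=\sum_{t\le n}E[\xi_t|\F_{t-1}]$. Almost surely (a.s.), $\Sigma_n-\Lambda_n=o(n)$, the two sequences are both bounded or both unbounded, and in the latter case $\Sigma_n/\Lambda_n\to1$.
\end{lemma}

\section{Initialization Problems}\label{sec:init}

In this section $\bR$ and the parameters $\Delta_{r,i}(t)$ and $\Delta_{b,i}(t)$ are deterministic and do not depend on $\bB$.

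\begin{problem}\thmtitle{Finite Horizon Initialization~\cite{HAG22}}\label{pb:init}
Given $n$ and $K>0$, minimize $\tI_n(\bB)$ over all $\bB\ge0$ with $|\bB|\le K$.
\end{problem}

For a group $\Gamma$ of automorphisms of $\G$, let $\bB^\Gamma$ be obtained by averaging $\bB$ over each orbit of $\Gamma$. The conjecture in~\cite[Sec.~III-B]{HAG22} is that $\tI_n(\bB^\Gamma)\le\tI_n(\bB)$ for all $n$, when $\Gamma$ is the full automorphism group and $\bar R_i$ is constant on its orbits. We take the infection and curing parameters to share this symmetry.

\subsection{Convexity and Symmetry}

\begin{theorem}\thmtitle{Log-Convexity at Every Horizon}\label{thm:convex}
Suppose that $\Delta_{b,i}(t)\ge\Delta_{r,i}(t)$ for all $i$ and $t$. For each $n$ there is a probability measure $\mu_n$ on $\R_{\ge0}^N$ such that
\begin{equation}\label{eq:laplace}
 \tI_n(\bB)=\int e^{-z^TA\bB}\,\mu_n(dz)\qquad\text{for all }\bB\ge0.
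\end{equation}
In particular, $\tI_n$ is nonincreasing and log-convex in $\bB$. If $\bar R_i$, $\Delta_{r,i}(t)$ and $\Delta_{b,i}(t)$ are constant on the orbits of $\Gamma$, then $\tI_n(\bB^\Gamma)\le\tI_n(\bB)$ for all $n$ and $\bB$.
\end{theorem}

\begin{IEEEproof}
Let $\cL$ be the class of functions of $\bB$ of the form~\eqref{eq:laplace}, with any finite nonnegative measure in place of $\mu_n$. It contains the nonnegative constants and is closed under sums and products. For a set $J$ of node--time pairs, put $Z_J=\prod_{(j,s)\in J}Z_{j,s}$.

Fix $i$ and $t$, and let $(j,s)$ range over $\N_i'\times\{1,\dots,t\}$. Put $d_{j,s}=\Delta_{b,j}(s)-\Delta_{r,j}(s)\ge0$ and $c=\bar R_i+\sum_{j,s}\Delta_{b,j}(s)$. At time $t$, super urn $i$ holds $\bar B_i+c-\sum_{j,s}d_{j,s}Z_{j,s}$ balls. Therefore
\[
 S_{i,t}=\Big(\bar R_i+\sum_{j,s}\Delta_{r,j}(s)Z_{j,s}\Big)
 \int_0^\infty e^{-x(\bar B_i+c)}\prod_{j,s}\big(1+(e^{xd_{j,s}}-1)Z_{j,s}\big)\,dx .
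\]
Expand the right side using $Z_{j,s}^2=Z_{j,s}$. All coefficients are nonnegative, and all integrals are finite at $\bB=0$ because $c-\sum_{j,s}d_{j,s}\ge\bar R_i>0$. Hence
\begin{equation}\label{eq:expand}
 S_{i,t}=\sum_{J\subset V\times\{1,\dots,t\}}f_{i,t,J}(\bB)\,Z_J,\qquad f_{i,t,J}\in\cL .
\end{equation}

We show by induction on $t$ that $E[Z_J]\in\cL$ for all $J\subset V\times\{1,\dots,t\}$. The case $t=0$ is trivial. If $J=J'\cup(U\times\{t+1\})$, where $J'$ involves only times up to $t$, conditional independence gives $E[Z_J]=E[Z_{J'}\prod_{i\in U}S_{i,t}]$. By~\eqref{eq:expand}, this is a finite sum of terms $f(\bB)E[Z_{J''}]$ with $f\in\cL$ and $J''\subset V\times\{1,\dots,t\}$. This completes the induction.

Thus $\tI_n\in\cL$, and $\mu_n$ has mass one because $\tI_n(0)=1$. H\"older's inequality gives log-convexity, and hence convexity. Finally, the law of the draws depends on $\bR$ only through $A\bR$. Under the symmetry assumption, $\tI_n(\bB\circ\sigma)=\tI_n(\bB)$ for all $\sigma\in\Gamma$. Since $\bB^\Gamma$ is the average of the vectors $\bB\circ\sigma$, Jensen's inequality finishes the proof.
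\end{IEEEproof}

Convexity and the symmetry inequality pass to $\limsup_n\tI_n$, so they also hold for the infinite horizon.

\subsection{Gradient Descent}

Theorem~\ref{thm:convex} allows gradient descent to be run on $\tI_n$ itself. We use the likelihood ratio estimator~\cite{Gly} and the following standard bound~\cite{NJLS}. Suppose that a convex function on a compact convex set of diameter at most $D$ has unbiased gradient estimates of norm at most $G$. Then $k$ steps of averaged projected stochastic gradient descent give expected error at most $DG/\sqrt{k}$.

\begin{corollary}
Suppose that $\Delta_{b,i}(t)\ge\Delta_{r,i}(t)$ for all $i,t$, and let $0<\eta<1$. Using $\lceil2n^2N^5/\eta^4\rceil$ simulated runs of length $n$, one can find a feasible $\bB$ whose expected cost is within $2\eta$ of the optimum of Problem~\ref{pb:init}.
\end{corollary}

\begin{IEEEproof}
Work on the set where $|\bB|=K$ and $B_j\ge\eta K/N$ for all $j$. Its diameter is at most $\sqrt2K$. Mixing an optimizer with the uniform vector shows, by convexity, that this restriction costs at most $\eta$. If $p_{\bB}$ is the probability of the simulated path, then $(\frac1N\sum_iZ_{i,n})\nabla_{\bB}\log p_{\bB}$ is unbiased for $\nabla\tI_n$. The log-probability of each of the $nN$ draws has derivative in $B_j$ of absolute value at most $1/\min_i\bar B_i\le N/(\eta K)$. So we may take $G=nN^{5/2}/(\eta K)$.
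\end{IEEEproof}

\subsection{Symmetry Breaking}

Now let the parameters be constants $\Delta_r>\Delta_b>0$, and put $a=\Delta_b/\Delta_r$. On a cycle or on $\mathbb{Z}$, let $y_j(t)=1-k_j(t)/t$ and $\hat y_i=(y_{i-1}+y_i+y_{i+1})/3$. When the initial balls are negligible after the first draw, we obtain the \emph{seeded process}. In it, for $t\ge1$, node $i$ draws black at time $t+1$ with probability $f(\hat y_i(t))$, where $f(y)=ay/(1-y+ay)$. Note that
\begin{equation}\label{eq:f}
 y-f(y)\ge(1-a)y(1-y),\qquad 1-f(y)\le(1-y)/a .
\end{equation}
A \emph{seed} is a node whose first draw is black. The next lemma says that isolated seeds fade faster than blocks of seeds erode.

\begin{lemma}\label{lem:seed}
The seeded process has the following properties.
\begin{enumerate}
\item[(i)] On $\mathbb{Z}$ with a single seed, the expected number $h_n$ of black draws at time $n+1$ satisfies $h_n\log n\to0$.
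\item[(ii)] Let $\ell=\lceil\log4+(e/a)\log(en)\rceil$. On a cycle, if all nodes within distance $\ell$ of $i$ are seeds, then $P(Z_{i,n+1}=0\,|\,\F_1)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Let $H_t=\sum_jy_j(t)=\sum_i\hat y_i(t)$ and $D_t=\sum_i[\hat y_i(t)-f(\hat y_i(t))]$. Then $H_1=1$ and $0\le D_t\le H_t$. If all $\hat y_i(t)\le2/3$, then~\eqref{eq:f} gives $D_t\ge(1-a)H_t/3$. Otherwise some $\hat y_i(t)$ lies in $[1/3,2/3]$, because consecutive values differ by at most $1/3$ and distant values vanish. In both cases $D_t\ge c\min(H_t,1)$ with $c=2(1-a)/9$, so $(1+H_t)D_t\ge cH_t$.

Given $\F_t$, the number of black draws at time $t+1$ has mean $H_t-D_t$ and variance at most $H_t$. Hence $E[H_{t+1}|\F_t]=H_t-D_t/(t+1)$, and
\[
 E[H_{t+1}+H_{t+1}^2\,|\,\F_t]\le H_t+H_t^2-\frac{(1+H_t)D_t}{t+1}+\frac{H_t}{(t+1)^2}.
\]
So $E[H_t]$ is nonincreasing, and summing over $t$ gives $c\sum_tE[H_t]/(t+1)\le3$. The terms with $\sqrt n\le t\le n$ then show that $E[H_n]\log n\to0$. Finally, $h_n\le E[H_n]$.

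(ii) Let $\Phi_t=\sum_je^{-\mathrm{dist}(i,j)}k_j(t)$, so that $\Phi_1\le2e^{-\ell}$. By~\eqref{eq:f}, node $j$ draws red at time $t+1$ with probability at most $\bar k_j(t)/(3at)$. Thus $E[\Phi_{t+1}|\F_t]\le(1+e/(at))\Phi_t$, and
\[
 P(Z_{i,n+1}=1|\F_1)\le E[\Phi_{n+1}|\F_1]\le2e^{-\ell}(en)^{e/a}\le1/2 .
\]
\end{IEEEproof}

\begin{theorem}\thmtitle{Symmetry Breaking}\label{thm:break}
Let $\Delta_r>\Delta_b>0$ and $C>1$. There are a cycle, a uniform $\bR$, a horizon $n+1$ and an initialization $\bB$ such that
\[
 1-\tI_{n+1}(\bB)>C\big(1-\tI_{n+1}(\bB')\big)
\]
for every uniform $\bB'$ with $|\bB'|\le|\bB|$. In particular, for the budget $K=|\bB|$, no optimal initialization is symmetric.
\end{theorem}

\begin{IEEEproof}
Take $\ell$ as in Lemma~\ref{lem:seed}, and put $\kappa=6\ell(3\ell+2)\le30\ell^2$. Consider a cycle with $N>\max(2n+1,3\ell+2)$ nodes, $R_i=\eps$ and $K=\eps\kappa$. After the first step, every super urn contains at least $3\Delta_b$ added balls. So as $\eps\to0$ with $n$ and $N$ fixed, the law of the first $n+1$ steps approaches that of the seeded process with the same first draws, uniformly over initializations of size at most $K$. It suffices to compare the expected numbers of healthy nodes in the seeded process.

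Let $\bB$ put $6\ell\eps$ balls on each of $3\ell+2$ consecutive nodes. Each of the $3\ell$ interior nodes of this arc fails to be a seed with probability at most $1/(6\ell)$. So all of them are seeds with probability at least $1/2$. Applying Lemma~\ref{lem:seed}(ii) to the middle $\ell$ nodes, the expected number of black draws at time $n+1$ is at least $\ell/4$.

Under $\bB'$, nodes are seeds independently with a common probability $p\le\kappa/N$. The conditional law of $Z_{i,n+1}$ depends only on the seeds within distance $n$ of $i$, and the draw is red if there are none. Separating the cases of one such seed and of several, we get $P(Z_{i,n+1}=0)\le ph_n+(2n+1)^2p^2$. The expected number of black draws is therefore at most
\[
 30\ell^2h_n+(2n+1)^2\kappa^2/N .
\]
Since $\ell h_n\to0$ by Lemma~\ref{lem:seed}(i), we can choose $n$ and then $N$ to make this less than $\ell/(8C)$. We then take $\eps$ small.
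\end{IEEEproof}

Together, Theorems~\ref{thm:convex} and~\ref{thm:break} show that, for constant positive parameters, the conjecture holds if and only if $\Delta_b\ge\Delta_r$.

\section{Curing Problems}\label{sec:curing}

From now on $\Delta_{r,i}(n)=r_i>0$ for all $i$ and $n$, and $\Br=|r|$. A \emph{policy with budget} $\Bb>0$ chooses $\F_{n-1}$-measurable parameters $\Delta_{b,i}(n)\ge0$ with $\sum_i\Delta_{b,i}(n)\le\Bb$. The history may include randomization by the controller. The \emph{constant policy} $b$ takes $\Delta_{b,i}(n)=b_i$. The infection is \emph{eradicated} if $\tS_n\to0$. By bounded convergence, $\limsup_n\tI_n$ is at most the probability that eradication fails.

\begin{problem}\thmtitle{Infinite Horizon Initialization and Curing}\label{pb:cure}
Given $K$ and $\Bb$, minimize $\limsup_{n\to\infty}\tI_n$ over initializations with $|\bB|\le K$ and policies with budget $\Bb$.
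\end{problem}

We denote the infimum by $J(K,\Bb)$. With $\bB$ held fixed, this is the curing problem of~\cite{HAG19}.

\subsection{A Semidefinite Program}

\begin{definition}
Let $\beta$ be the minimum of $|b|$ over all $b\ge0$ such that
\begin{equation}\label{eq:sdp}
 z^TAz\le\sum_i\bar b_i\,z_i^2/r_i\qquad\text{for all }z\in\R^N ,
\end{equation}
and let $b^*$ be any minimizer.
\end{definition}

Condition~\eqref{eq:sdp} is the linear matrix inequality displayed in the introduction. The vector $b=r$ satisfies it, because $2z_iz_j\le z_i^2r_j/r_i+z_j^2r_i/r_j$. So the minimum exists and $\beta\le\Br$. Taking $z$ to be a unit vector, and then $z=r$, gives
\begin{equation}\label{eq:tests}
 \bar b^*\ge r>0,\qquad r^TAb^*\ge r^TAr .
\end{equation}

\begin{lemma}\label{lem:dual}
There is a vector $\phi>0$ such that, with $w=\phi^2/r$,
\[
 r\bar\phi=\bar b^*\phi,\qquad \phi^TA\phi=w^TAb^*=\beta,\qquad \bar w_j\le1\ \text{ for all }j .
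\]
\end{lemma}

\begin{IEEEproof}
For $\bar b>0$, the Perron root of $\diag(r/\bar b)A$ is
\[
 \rho(b)=\max_{z\ne0}\frac{z^TAz}{\sum_i\bar b_iz_i^2/r_i}.
\]
Condition~\eqref{eq:sdp} says that $\rho(b)\le1$, and $\rho(cb)=\rho(b)/c$ for $c>0$. Hence $\rho(b^*)=1$, and $|b|\rho(b)\ge\beta$ for all $b\ge0$ with $\bar b>0$. Let $\phi$ be the Perron vector at $b^*$, scaled so that $\phi^TA\phi=\beta$. This gives the stated equalities.

The Perron root is simple, so $\rho$ is differentiable at $b^*$, and its derivative is that of the quotient with $z=\phi$ held fixed. Thus $\partial_j\rho(b^*)=-\bar w_j/\beta$. The $j$th partial derivative of $|b|\rho(b)$ at $b^*$ is then $1-\bar w_j$, and it is nonnegative by minimality.
\end{IEEEproof}

\begin{proposition}\label{prop:beta}
We have $\beta=\Br$ if and only if $\bar r$ is constant. If $r_i=1$ for all $i$, then $\sqrt N\le\beta\le N$.
\end{proposition}

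\begin{IEEEproof}
If $\bar r$ is constant, then~\eqref{eq:tests} gives $\beta\ge\Br$. Conversely, if $\beta=\Br$, we may take $b^*=r$. Then $\phi$ and $w$ are multiples of $r$, and $r^T\bar w=|r|$ together with $\bar w\le1$ forces $\bar w\equiv1$.

Let $r\equiv1$. The diagonal entries of the nonnegative matrix $(\diag(1/\bar b^*)A)^2$ are at most its spectral radius, which is one. So $\sum_iA_{ji}/\bar b_i^*\le\bar b_j^*\le\beta$. Multiplying by $b_j^*$ and summing over $j$ gives $N\le\beta^2$.
\end{IEEEproof}

\subsection{The Critical Budget}

The lower bound rests on an inequality that holds wherever the black balls are placed. The first step of its proof is the symmetric case of an inequality of Friedland and Karlin~\cite{FK}. Let $\pi=\phi\bar\phi/\beta$, which is a probability vector.

\begin{lemma}\label{lem:growth}
For all vectors $u>0$ and $v\ge0$,
\[
 \sum_i\pi_i\,\frac{r_i}{u_i}\,\frac{\bar u_i}{\bar u_i+\bar v_i}\ \ge\ \frac{\beta}{|u|+|v|}.
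\]
\end{lemma}

\begin{IEEEproof}
By Jensen's inequality, $\log(\bar u_i/\bar\phi_i)\ge\sum_j(A_{ij}\phi_j/\bar\phi_i)\log(u_j/\phi_j)$. Multiplying by $\pi_i$, summing, and using the symmetry of $A$, we obtain
\[
 \sum_i\pi_i\log(\bar u_i/u_i)\ge\sum_i\pi_i\log(\bar\phi_i/\phi_i).
\]
Put $T=\bar u+\bar v$, and note that $r_i\bar\phi_i/\phi_i=\beta\pi_i/w_i$. Two more uses of Jensen's inequality give
\[
 \log\sum_i\pi_i\frac{r_i\bar u_i}{u_iT_i}
 \ge\sum_i\pi_i\log\frac{r_i\bar u_i}{u_iT_i}
 \ge\sum_i\pi_i\log\frac{\beta\pi_i}{w_iT_i}
 \ge\log\frac{\beta}{\sum_iw_iT_i}.
\]
By Lemma~\ref{lem:dual}, $\sum_iw_iT_i=\sum_j\bar w_j(u_j+v_j)\le|u|+|v|$.
\end{IEEEproof}

We next show that a multiple of $b^*$ suppresses an infection that is already small. For $\Bb>\beta$, put
\[
 \alpha=\beta/\Bb<1,\qquad b^\circ=b^*/\alpha,\qquad Y_n=\phi^TAu(n).
\]

\begin{lemma}\label{lem:contain}
Let $\Bb>\beta$. There are $\delta,\theta>0$, not depending on $\bR$ or $\bB$, with the following property. If $\bB\ge mb^\circ$ for some $m>0$ and the constant policy $b^\circ$ is used, then
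\[
 P\big(Y_n\le\delta(m+n)\text{ for all }n\ge0\big)\ge1-e^{\theta(Y_0-\delta m)} .
\]
On this event, $\tS_n=O(n^{\alpha-1})$ a.s.
\end{lemma}

\begin{IEEEproof}
Let $c_i=r_i\bar\phi_i$ and $c_{\min}=\min_ic_i$, so that $Y_n=Y_0+\sum_ic_ik_i(n)$. Choose $\eta\in(0,1)$ with $\alpha(1+\eta)\le1-\eta$, and set $\delta=\eta c_{\min}$. Choose $\theta>0$ with $e^{\theta c_i}-1\le(1+\eta)\theta c_i$ for all $i$. Let $\sigma$ be the first $n$ with $Y_n>\delta(m+n)$, and put $\eta_n=Y_n/(c_{\min}(m+n))$.

For $n<\sigma$ we have $\eta_n\le\eta$ and $k_i(n)\le\eta_n(m+n)$. Hence
\begin{equation}\label{eq:vlarge}
 v(n)\ge(1-\eta_n)(m+n)\,b^\circ .
\end{equation}
Lemma~\ref{lem:dual} gives $c_i/\bar b_i^\circ=\alpha\phi_i$. So for $n<\sigma$,
\begin{equation}\label{eq:drift}
 g_n:=E[Y_{n+1}-Y_n|\F_n]=\sum_ic_iS_{i,n}\le\frac{\alpha Y_n}{(1-\eta_n)(m+n)}\le\frac{\delta}{1+\eta}.
\end{equation}
By conditional independence, $E[e^{\theta(Y_{n+1}-Y_n)}|\F_n]\le e^{(1+\eta)\theta g_n}\le e^{\theta\delta}$. Thus $e^{\theta(Y_n-\delta(m+n))}$, stopped at $\sigma$, is a nonnegative supermartingale. It exceeds one at time $\sigma$, which gives the probability bound.

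The process $Y_n/\prod_{t<n}(1+g_t/Y_t)$ is a positive martingale, so it is a.s.\ bounded. On $\{\sigma=\infty\}$, inequality~\eqref{eq:drift} first gives $Y_n=O(n^{\alpha/(1-\eta)})$, where the exponent is less than one. Then $\sum_n\eta_n/(m+n)<\infty$, and a second use of~\eqref{eq:drift} gives $Y_n=O(n^\alpha)$. By~\eqref{eq:vlarge}, $S_{i,n}\le\bar u_i(n)/\bar v_i(n)=O(n^{\alpha-1})$.
\end{IEEEproof}

\begin{theorem}\thmtitle{Critical Curing Budget}\label{thm:critical}
Let the infection parameters be positive and time-invariant.
\begin{enumerate}
\item[(i)] If $\Bb<\beta$, then for every $\bB$ and every policy with budget $\Bb$, eradication has probability zero and
\[
 \limsup_{n\to\infty}\tI_n\ge\frac{\beta-\Bb}{N\max_ir_i}.
\]
\item[(ii)] If $\Bb>\beta$, there are $C,c>0$, independent of $K$, such that the initialization $\bB=Kb^*/\beta$ and the constant policy $\Bb b^*/\beta$ give
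\[
 \tS_n=O\big(n^{\beta/\Bb-1}\big)
\]
with probability at least $1-Ce^{-cK}$. Hence $J(K,\Bb)\le Ce^{-cK}$. The same policy achieves this decay with positive probability from any $\bB$ with $\bar B_i>0$ for all $i$.
\item[(iii)] If $\Bb>\beta$ and $\gamma<\beta/\Bb$, then for every $\bB$ and every policy with budget $\Bb$, the event $\tS_n=O(n^{\gamma-1})$ has probability zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (ii), apply Lemma~\ref{lem:contain} with $m=K/\Bb$. If instead all $\bar B_i>0$, take an integer $m>Y_0/\delta$. With positive probability all draws in the first $m$ steps are black. Then $v(m)\ge mb^\circ$ and $Y_m=Y_0$, and we apply the lemma from time $m$.

For (i) and (iii), fix any policy and put $M_t=|u(t)|+|v(t)|$. Then
\begin{equation}\label{eq:mass}
 M_t\le|\bB|+\Bb t+|u(t)|=O(t).
\end{equation}
Since $S_{i,t}\ge\bar R_i/M_t$ is not summable, Lemma~\ref{lem:levy} gives $u_i(n)\to\infty$ a.s. Now apply that lemma to $\xi_t=r_iZ_{i,t}/\max(u_i(t-1),r_i)$. The $k$th nonzero term is $r_i/\max(R_i+(k-1)r_i,r_i)$, so $\sum_{t\le n}\xi_t=\log u_i(n)+O(1)$. If $t_0$ is the first time at which $u(t)\ge r$, it follows that
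\[
 \sum_{t=t_0}^n\frac{r_iS_{i,t}}{u_i(t)}=(1+o(1))\log u_i(n)\qquad\text{a.s.}
\]
Averaging with the weights $\pi_i$ and using Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:master}
 \beta\sum_{t=1}^n\frac1{M_t}\le(1+o(1))\log|u(n)|\qquad\text{a.s.}
\end{equation}

The right side is at most $(1+o(1))\log n$. By the Cauchy--Schwarz inequality, $(\sum_{t=1}^n1/M_t)(\sum_{t=1}^nM_t/t^2)\ge(\log n)^2$. Together with~\eqref{eq:mass}, this yields
\begin{equation}\label{eq:logavg}
 \liminf_{n\to\infty}\frac1{\log n}\sum_{t=1}^n\frac{|u(t)|}{t^2}\ge\beta-\Bb\qquad\text{a.s.}
\end{equation}
On the event of eradication, Lemma~\ref{lem:levy} gives $|u(t)|=o(t)$, so the left side is zero. This event is therefore null if $\Bb<\beta$. Also, $E|u(t)|\le|\bR|+N(\max_ir_i)\sum_{s\le t}\tI_s$. Taking expectations in~\eqref{eq:logavg} and using Fatou's lemma completes (i).

For (iii) we may assume $\gamma>0$. On the event in question, Lemma~\ref{lem:levy} gives $|u(n)|=O(n^\gamma)$, so $M_t\le(\Bb+o(1))t$. Then~\eqref{eq:master} gives $\beta/\Bb\le\gamma$, a contradiction.
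\end{IEEEproof}

\subsection{Curing from an Arbitrary Initialization}

The policy $b^\circ$ can fail against an established infection, because a node that rarely draws black wastes its allocation. The remedy is to spend part of the budget in proportion to $r$. Put
\[
 \beta^+=2\sqrt{\beta\Br}-\beta=\Br-\big(\sqrt{\Br}-\sqrt\beta\big)^2\in[\beta,\Br].
\]
In this subsection $\Bb>\beta^+$, and
\begin{equation}\label{eq:mix}
 b=\lambda b^*+\eps r,\qquad\text{where}\quad \eps=\sqrt{\beta/\Br},\quad \lambda=(\Bb-\eps\Br)/\beta .
\end{equation}
Then $|b|=\Bb$, $b>0$, $0<\eps\le1$, $\lambda>0$ and
\begin{equation}\label{eq:key}
 \eps(1+\lambda)>1 .
\end{equation}
For $x\in[0,1]^N$, define
\[
 F_i(x)=\frac{\sum_jA_{ij}r_jx_j}{\sum_jA_{ij}\big(r_jx_j+b_j(1-x_j)\big)} .
\]
This map is continuous and nondecreasing. Under the constant policy $b$, we have $S_{i,n}=F_i(k(n)/n)+O(1/n)$. We first rule out every partially infected state in which the infection could sustain itself.

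\begin{lemma}\label{lem:sub}
If $x\in[0,1]^N$ and $x\le F(x)$, then $x\equiv0$ or $x\equiv1$.
\end{lemma}

\begin{IEEEproof}
Put $y=1-x$, $p=rx$ and $q=by$. The hypothesis reads
\begin{equation}\label{eq:sub}
 x_i\bar q_i\le y_i\bar p_i\qquad\text{for all }i.
\end{equation}
If $y_i=0$, then $\bar q_i=0$, so $y$ vanishes on $\N_i'$. Connectivity then gives $x\equiv1$. We may therefore assume $y>0$ and put $s=rx^2/y$. Multiplying~\eqref{eq:sub} by $r_ix_i/y_i$ and summing gives
\begin{equation}\label{eq:quad}
 p^TAp\ge q^TAs=\eps\,(ry)^TAs+\lambda\,(b^*y)^TAs .
\end{equation}
Since $y_ix_j^2/y_j+y_jx_i^2/y_i\ge2x_ix_j$, we have $(ry)^TAs\ge p^TAp$.

For the last term of~\eqref{eq:quad}, let $\langle\cdot\rangle_i$ denote the average over $j$ with weights $A_{ij}r_j/\bar r_i$. Since $q\ge\eps ry$ and $\eps\le1$,
\[
 y_i\ge1-F_i(x)\ge\frac{\eps\langle y\rangle_i}{\langle x\rangle_i+\eps\langle y\rangle_i}\ge\eps\langle y\rangle_i .
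\]
As functions of $x_j$, the quantity $y_j$ is decreasing and $x_j^2/y_j$ is increasing. Chebyshev's sum inequality therefore gives $\langle y\rangle_i\langle x^2/y\rangle_i\ge\langle x^2\rangle_i$. Since $\bar s_i=\bar r_i\langle x^2/y\rangle_i$, we get $y_i\bar s_i\ge\eps\sum_jA_{ij}r_jx_j^2$. By~\eqref{eq:sdp},
\[
 (b^*y)^TAs\ge\eps\sum_j\bar b_j^*\,p_j^2/r_j\ge\eps\,p^TAp .
\]
Now~\eqref{eq:quad} gives $p^TAp\ge\eps(1+\lambda)\,p^TAp$. By~\eqref{eq:key}, $p^TAp=0$, and hence $x\equiv0$.
\end{IEEEproof}

It remains to keep the process away from the fully infected state.

\begin{lemma}\label{lem:persist}
If $\bB\ne0$ and the constant policy $b$ is used, then $\limsup_nk_i(n)/n<1$ a.s.\ for every $i$.
\end{lemma}

\begin{IEEEproof}
Let $\mu=\max_{z\neq0}z^TAz/\sum_i(\bar r_iz_i^2/b_i)$ be the Perron root of $\diag(b/\bar r)A$. Take $z=\lambda b^*+r$. The Cauchy--Schwarz inequality gives $z_i^2/b_i\le\lambda b_i^*+r_i/\eps$, and $z^TAz\ge2\lambda r^TAb^*+r^TAr$. By~\eqref{eq:tests} and~\eqref{eq:key},
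\[
 z^TAz-\sum_i\frac{\bar r_iz_i^2}{b_i}\ge\lambda\,r^TAb^*+(1-1/\eps)\,r^TAr\ge(\lambda+1-1/\eps)\,r^TAr>0 .
\]
So $\mu>1$. Fix $1<\mu''<\mu'<\mu$, let $\chi>0$ be a left Perron vector, and put $W_n=\chi^Tv(n)$.

For $\zeta>0$, let $v'=v(n)\min(1,\zeta n/W_n)$. Then $v'\le v(n)$ and $\bar v_i'\le\zeta n/\min_j\chi_j$. If $\zeta$ is small enough, then for all large $n$,
\[
 1-S_{i,n}\ge\frac{\bar v_i'}{\bar R_i+n\bar r_i+\bar v_i'}\ge\frac{\mu'}{\mu}\,\frac{\bar v_i'}{n\bar r_i}.
\]
Multiplying by $\chi_ib_i$ and summing gives
\[
 E[W_{n+1}-W_n|\F_n]\ge\mu'\min(W_n/n,\zeta).
\]
Let $\Lambda_n=\sum_{t<n}E[W_{t+1}-W_t|\F_t]$. Since $W_n\ge W_0>0$, we have $\Lambda_n\to\infty$, and Lemma~\ref{lem:levy} gives $W_n/\Lambda_n\to1$. So a.s., for all large $n$, the positive numbers $a_n=\Lambda_n/n$ satisfy
\[
 (n+1)a_{n+1}\ge na_n+\mu''\min(a_n,\zeta).
\]
While $a_n<\zeta$, it grows by a factor of at least $1+(\mu''-1)/(n+1)$, and the product of these factors diverges. Once $a_n\ge\zeta$, it stays so. Hence $\liminf_nW_n/n\ge\zeta$ a.s.

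Let $k_i'(n)=n-k_i(n)$ count the black draws at $i$. We have shown that there is $c>0$ such that a.s., for each large $n$, some node $j$ has $k_j'(n)\ge cn$. For $i\in\N_j'$ and $n\le t<2n$, this bounds $1-S_{i,t}$ below by a constant $c'>0$. By Lemma~\ref{lem:levy}, $k_i'(2n)\ge c'n-o(n)$. Repeating this step $N$ times and using connectivity, we find $c''>0$ such that $k_i'(2^Nn)\ge c''n$ for all $i$ and all large $n$. Since $k_i'$ is nondecreasing, the lemma follows.
\end{IEEEproof}

\begin{theorem}\thmtitle{Almost Sure Eradication}\label{thm:global}
Let the infection parameters be positive and time-invariant, let $\Bb>2\sqrt{\beta\Br}-\beta$, and let $\bB\ne0$. Then the constant policy~\eqref{eq:mix} eradicates the infection a.s. In particular, $\tI_n\to0$, and $J(K,\Bb)=0$ for every $K>0$. Moreover, a policy that switches between~\eqref{eq:mix} and $\Bb b^*/\beta$ achieves $\tS_n=O(n^{\beta/\Bb-1})$ a.s., and this exponent is optimal.
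\end{theorem}

\begin{IEEEproof}
Let $x_i=\limsup_nk_i(n)/n$. Since $F$ is continuous and nondecreasing, $\limsup_nS_{i,n}\le F_i(x)$. By Lemma~\ref{lem:levy}, $k_i(n)=\sum_{t<n}S_{i,t}+o(n)$, so $x\le F(x)$ a.s. Lemmas~\ref{lem:sub} and~\ref{lem:persist} now give $x\equiv0$. Therefore $\limsup_nS_{i,n}\le F_i(0)=0$.

For the last statement, note that under the policy $b$, started from any state that the process can reach, we have $Y_n/n\to0$ and $v(n)/n\to b\ge\lambda\alpha b^\circ$. Put $m_n=\lambda\alpha n/2$ and take $\delta,\theta$ from Lemma~\ref{lem:contain}. Use $b$ until the first time $\tau$ at which
\[
 v(\tau)\ge m_\tau b^\circ\qquad\text{and}\qquad\theta(Y_\tau-\delta m_\tau)\le-1 .
\]
This time is a.s.\ finite. Then use $b^\circ$ for as long as $Y_{\tau+t}\le\delta(m_\tau+t)$. If this inequality ever fails, return to $b$ and repeat. By Lemma~\ref{lem:contain} and the strong Markov property, each attempt fails with conditional probability at most $1/e$. So a.s.\ some attempt lasts forever, and it gives the stated decay. Optimality is Theorem~\ref{thm:critical}(iii).
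\end{IEEEproof}

Combining Proposition~\ref{prop:beta} with Theorems~\ref{thm:critical}(i) and~\ref{thm:global} gives the following.

\begin{corollary}\label{cor:uniform}
Let $r_i=\Delta_r$ for a fixed constant $\Delta_r>0$, and let $\bB\ne0$.
\begin{enumerate}
\item[(i)] One can achieve $\tI_n\to0$ with some budget $\Bb<\Br$ if and only if $\G$ is not regular.
\item[(ii)] Along a sequence of networks with $N\to\infty$, one can achieve $\tI_n\to0$ with budgets $o(N)$ if and only if $\beta=o(N)$.
\end{enumerate}
\end{corollary}

The large-scale curing simulations of~\cite{HAG22} use non-regular networks, uniform infection parameters and $\Bb=\Br$. The policy~\eqref{eq:mix} therefore attains the optimal limiting infection rate, zero, in each of them.

\section{Limits of Curing Strategies}\label{sec:limits}

We now show that the gap between Theorems~\ref{thm:critical} and~\ref{thm:global} is a feature of the process. For integers $q\ge2$ and $s\ge1$, let $H$ have node set $\{1,\dots,q\}^2\times\{1,\dots,s\}$. Two distinct nodes are adjacent if they agree in the first or the second coordinate. Then $H$ has $m=sq^2$ nodes, and its closed neighbourhoods have size $d=s(2q-1)\ge\sqrt m$. With $\mathbf{1}_q$ the $q\times q$ all-ones matrix, its adjacency matrix with self-loops is
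\[
 A_H=(I\otimes\mathbf{1}_q+\mathbf{1}_q\otimes I-I\otimes I)\otimes\mathbf{1}_s .
\]
On vectors of mean zero, the eigenvalues of $A_H$ lie in $\{s(q-1),-s,0\}$, so they are at most $d/2$ in absolute value.

Let $\G_{q,s}$ be $H$ together with a hub, labelled $0$, that is adjacent to every node. Let $r\equiv1$, so that $\Br=N=m+1$. Every allocation has $\bar b_i\le|b|$, with equality when it is concentrated at the hub. So $\beta$ is the largest eigenvalue of $A$. The hub edges form a matrix of norm $\sqrt m$, which gives
\[
 d\le\beta\le d+\sqrt m\le2d,\qquad\text{and hence}\qquad\sqrt{\beta\Br}\le2\sqrt{dm}.
\]
As $q$ and $s$ vary, $\beta$ takes every order of magnitude allowed by Proposition~\ref{prop:beta}.

\begin{theorem}\thmtitle{Tightness of the Square Root Bound}\label{thm:tight}
On $\G_{q,s}$ with $r\equiv1$, consider either
\begin{enumerate}
\item[(i)] any policy with budget $\Bb\le\sqrt{\beta\Br}/128$, or
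\item[(ii)] any policy with budget $\Bb\le(N-1)/8$ that allocates only to the hub.
\end{enumerate}
There are $c,C>0$, depending only on the network and $\bR$, such that $\liminf_n\tI_n\ge ce^{-CK}$ whenever $|\bB|\le K$.
\end{theorem}

\begin{IEEEproof}
Enlarging the budget only adds policies, so we take $\Bb=\sqrt{dm}/64$ in (i) and $\Bb=m/8$ in (ii). Let $n_1=\lceil C_1(K+1)\rceil$, where $C_1$ is a large constant such that $K\le n_1\min(\Bb,d/64)$. Put $X_n=\sum_{j\in H}k_j(n)/(mn)$. Call a time $n\ge n_1$ \emph{good} if both
\[
 Q_n=mn(X_n-1/2)\qquad\text{and}\qquad Q_n'=dn/32-v_0(n)
\]
are nonnegative. We show that both have positive drift at good times.

Let $n$ be good, and let $v_H=\sum_{j\in H}v_j(n)$. In case (i), $v_H\le|v(n)|\le2\Bb n\le mn/32$. In case (ii), $v_H\le K\le dn/64$, and so $|v(n)|\le dn/16$. For $j\in H$, put
\[
 a_j=\frac1{dn}\sum_{l\in H}(A_H)_{jl}\,k_l(n)\in[0,1],\qquad \nu_j=\frac{\bar v_j(n)}{dn}.
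\]
In both cases, the mean of $\nu_j$ over $H$ is $v_0(n)/(dn)+v_H/(mn)\le1/16$. The mean of $a_j$ is $X_n$. The numbers $k_l(n)/n\in[0,1]$ have variance at most $X_n(1-X_n)$ over $H$. By the eigenvalue bound, the mean of $a_j^2$ is thus at most $X_n^2+X_n(1-X_n)/4$.

If $a_j>0$, the inequality $1/x\ge2-x$ gives $S_{j,n}\ge a_j/(a_j+\nu_j)\ge2a_j-a_j^2-\nu_j$. The final bound is trivial if $a_j=0$. Since $X_n\ge1/2$,
\begin{equation}\label{eq:five8}
 \frac1m\sum_{j\in H}S_{j,n}\ge X_n+\frac34X_n(1-X_n)-\frac1{16}\ge\frac58 .
\end{equation}
So $Q_n$ has drift at least $m/8$.

The hub draws black with probability at most $|v(n)|/|u(n)|\le2|v(n)|/(mn)$. The drift of $v_0$ is therefore at most $4\Bb^2/m=d/1024$ in case (i), and at most $\Bb d/(8m)=d/64$ in case (ii). So $Q_n'$ has drift at least $d/64$.

Both processes have bounded increments. Hence there is $\theta'>0$, depending only on the network, such that $e^{-\theta'Q_n}+e^{-\theta'Q_n'}$, $n\ge n_1$, is a supermartingale when stopped at the first time that is not good. At that time it exceeds one. Suppose that all draws up to time $n_1$ are red. Then $Q_{n_1}=mn_1/2$ and $Q'_{n_1}\ge dn_1/64$, so for large $C_1$ the supermartingale starts below $1/2$. With conditional probability at least $1/2$, all later times are then good, and~\eqref{eq:five8} gives $\tS_n\ge5m/(8N)\ge1/2$ for all $n\ge n_1$.

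Finally, let $\varrho=\min_i\bar R_i$. Under any policy, all draws up to time $n_1$ are red with probability at least
\[
 \prod_{t=0}^{n_1-1}\Big(1+\frac K{\varrho+t}\Big)^{-N}\ge\exp\Big(-N\big(K/\varrho+2\sqrt{Kn_1}\big)\Big),
\]
where we used $\log(1+x)\le\min(x,\sqrt x)$. The exponent is $O(K+1)$, which completes the proof.
\end{IEEEproof}

Take $s=1$ and $q$ large. Then $\beta=\Theta(N^{1/2})$, while the least budget that achieves $\tI_n\to0$ from a fixed nonzero initialization is $\Theta(N^{3/4})$. For $\beta<\Bb\le\sqrt{\beta N}/128$, Theorems~\ref{thm:critical}(ii) and~\ref{thm:tight}(i) give $J(K,\Bb)=e^{-\Theta(K)}$ as $K\to\infty$. So the exponential dependence on the initialization budget is also sharp.

On these networks every node except the hub is an outer node, and each of the three node targeting rules in~\cite{HAG22} selects the hub alone. By Theorem~\ref{thm:tight}(ii), such a rule cannot achieve $\tI_n\to0$ without a budget linear in $N$. Outer nodes can always be ignored at initialization~\cite[Theorem~1]{HAG22}, but ignoring them during curing can cost a factor of order $N^{1/4}$.

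\section{Conclusion}\label{sec:conclusion}

For positive time-invariant infection parameters, one semidefinite program determines both the critical curing budget of the Polya network contagion process and the optimal decay exponent above it. It also yields a constant policy that cures the network almost surely from any nonzero initialization, at a budget that is optimal in the worst case up to an absolute factor. For homogeneous positive reinforcement, the initialization problem is convex and admits symmetric solutions on all symmetric instances exactly when $\Delta_b\ge\Delta_r$.

We have not determined the behaviour at $\Bb=\beta$, or the exact value of Problem~\ref{pb:cure} when it is positive. For a given network with $\bar r$ not constant, we have located the threshold for almost sure eradication only within $[\beta,\,2\sqrt{\beta\Br}-\beta]$. Its exact value and the complexity of computing it remain open.

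\end{document}
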